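# Persistent Shifting Patterns: How Many Biclusters Survive a Change of Tolerance?

Claude

*Autonomous unpublished manuscript*

## Abstract

Boolean reasoning can extract every inclusion-maximal δ-shifting pattern of a matrix, for all tolerances δ at once. For a fixed number $n$ of rows and $m$ columns, this exhaustive search returns $\Theta(m^{n+1})$ patterns in the worst case. This work asks how many of them are insensitive to the choice of δ. A pattern is called γ-persistent if it stays inclusion-maximal while the tolerance is multiplied by $\gamma>1$.

The answer is governed by the integer $K=\lceil\gamma/(\gamma-1)\rceil$. Every real matrix has at most $32\,mK^n$ γ-persistent patterns, counting all tolerances together. For large $m$ the bound is optimal up to a constant factor whenever either γ or $n$ is fixed.

The same integer determines the cost of the search. All persistent patterns can be listed in time $K^n\,\mathrm{poly}(n,m)$. Deciding whether a non-trivial one exists is NP-complete for every rational $\gamma>1$, and under the Strong Exponential Time Hypothesis the base $K$ cannot be reduced.

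## 1 Introduction

Biclustering looks for submatrices whose values behave coherently [1]. Since measured data are noisy, coherence is only required up to a tolerance. Michalak and Aguilar-Ruiz [2] call a submatrix a δ-shifting pattern when the values within each of its rows differ by at most δ. They show that the inclusion-maximal patterns correspond to the prime implicants of a Boolean function. Since the outcome depends heavily on δ, they also give an exhaustive search that treats all tolerances together.

For one tolerance, Veroneze, Banerjee and Von Zuben [3] enumerate the same biclusters, up to transposition, in polynomial time per bicluster. Kaytoue et al. [4] extract a different kind of bicluster for all tolerances, and note that the output tends to be very large. In formal concept analysis, robustness has been studied with respect to the removal of objects [5] and through intents shared by several contexts [6].

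The exhaustive search suggests another notion of robustness. Each pattern is inclusion-maximal over an interval of tolerances, and a pattern with a very short interval is found only by a finely tuned δ. It is natural to ask how many patterns have a long interval, and how hard they are to find. These questions do not appear to have been considered before.

The closest results come from topological data analysis. Edelsbrunner, Kahle and Kanazawa [7] use rounding to a grid to prove that only linearly many holes of a Čech or Vietoris–Rips complex persist over a fixed interval. They explain that sparse filtrations [8] give a linear bound over all scales, and they remark that their constant appears to be far too large. Well-separated pair decompositions [9] are an earlier multiscale structure of linear size. Edges that remain maximal simplices between two scales are used in [10].

Those results count other objects, but they lead one to expect a bound linear in $m$, with a packing constant depending on $n$ and γ. The contribution of this work is to determine the dependence on $n$ and γ. It is exponential in $n$ with base exactly $K=\lceil\gamma/(\gamma-1)\rceil$, both for the number of patterns and, conditionally, for the time needed to find one.

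Sec. 2 gives the definitions and Sec. 3 relates them to Boolean reasoning. Sec. 4 bounds the number of persistent patterns, Sec. 5 treats the cost of finding them, and Sec. 6 concludes. The proofs are collected in the Appendix.

## 2 Definitions

Let $\mathcal M$ be a real matrix with a set $R$ of $n\ge1$ rows, a set $C$ of $m\ge1$ columns, and entries $v_{i,c}$. A *bicluster* is a pair $(I,J)$ with $I\subseteq R$ and $J\subseteq C$. As in [2], either set may be empty. An *extension* of a bicluster adds one new row or one new column. The *range* of a row on $J$ is the difference between its largest and smallest entries in the columns of $J$.

**Definition 1 (Birth and death).** The *birth* of $(I,J)$ is
$$b(I,J)=\max\{|v_{i,c}-v_{i,c'}| : i\in I,\ c,c'\in J\},$$
where the maximum of the empty set is $0$. Its *death* $e(I,J)$ is the least birth of an extension, with $e(R,C)=\infty$.

**Definition 2 (Inclusion-maximal δ-shifting pattern [2]).** A bicluster is a *δ-shifting pattern* if its birth is at most δ. It is *inclusion-maximal* if no extension is a δ-shifting pattern.

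Thus $(I,J)$ is an inclusion-maximal δ-shifting pattern exactly when δ lies in its *lifetime* $[\,b(I,J),\,e(I,J))$. The exhaustive search returns the biclusters whose lifetime is non-empty. Patterns of birth $0$ are called *constant*.

**Definition 3 (Persistent pattern).** Let $\gamma>1$. A bicluster is *γ-persistent* if
$$e(I,J)>\gamma\, b(I,J).$$
For $\delta>0$, it is *γ-persistent at δ* if $b(I,J)\le\delta$ and $e(I,J)>\gamma\delta$.

A bicluster is γ-persistent if and only if it is γ-persistent at some $\delta>0$. Its column set is then non-empty, and the only possible persistent pattern without rows is $(\emptyset,C)$.

**Definition 4 (Resolution).** The *resolution* of γ is $K=\lceil\gamma/(\gamma-1)\rceil$. Throughout, $k=K-1=\lceil1/(\gamma-1)\rceil$.

So $K=2$ for $\gamma\ge2$, $K=3$ for $3/2\le\gamma<2$, $K=4$ for $4/3\le\gamma<3/2$, and so on. The definition gives
$$1+\frac1k\le\gamma,\qquad \gamma^k\ge2,\qquad \gamma s<s+1\quad\text{for }0\le s\le k-1. \tag{1}$$

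## 3 Persistence in Boolean Reasoning

The function used in [2] has one variable for each row and each column:
$$\mathrm f_\delta(\mathcal M)=\bigwedge_{|v_{i,c}-v_{i,c'}|>\delta}(i\lor c\lor c').$$
By Theorem 4 of [2], a bicluster is an inclusion-maximal δ-shifting pattern if and only if the rows and columns outside it form a prime implicant of $\mathrm f_\delta$. The patterns that are γ-persistent at δ therefore correspond to the *common prime implicants* of $\mathrm f_\delta$ and $\mathrm f_{\gamma\delta}$.

As an example, consider the following matrix.

| | $c_1$ | $c_2$ | $c_3$ | $c_4$ |
|---|---|---|---|---|
| $r_1$ | 0 | 2 | 5 | 6 |
| $r_2$ | 0 | 1 | 2 | 9 |

Four of the patterns returned by the exhaustive search are shown below.

| Prime implicant | Pattern | Lifetime | 2-persistent |
|---|---|---|---|
| $c_3\land c_4$ | $(\{r_1,r_2\},\{c_1,c_2\})$ | $[2,5)$ | yes |
| $c_1\land c_4$ | $(\{r_1,r_2\},\{c_2,c_3\})$ | $[3,5)$ | no |
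| $r_2\land c_1\land c_2$ | $(\{r_1\},\{c_3,c_4\})$ | $[1,4)$ | yes |
| $r_2\land c_1$ | $(\{r_1\},\{c_2,c_3,c_4\})$ | $[4,6)$ | no |

In the experiments of [2], rows are conditions and columns are genes. The bounds below are aimed at this situation, where $m$ is much larger than $n$.

## 4 The Number of Persistent Patterns

### 4.1 A Given Tolerance

Suppose that δ and one column of the pattern are known. Each row is then either left out or restricted to one of $k$ fixed windows around the entry of that column. Persistence ensures that these choices determine the pattern.

**Theorem 1 (Persistent patterns at a given tolerance).** *Let $\delta>0$.*

*(a) Each column belongs to at most $K^n$ patterns that are γ-persistent at δ. For all $n$, γ and δ, some matrix attains this bound.*

*(b) At most $1+m\,\dfrac{K^n-1}{K-1}$ patterns are γ-persistent at δ.*

### 4.2 Exhaustive Search

A matrix may have $n\binom m2$ different in-row differences, spread over arbitrarily many orders of magnitude. Summing Theorem 1 over tolerances therefore gives no bound linear in $m$. The main result shows that allowing all tolerances increases the bound of Theorem 1(b) only by a factor $O(K)$.

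**Theorem 2 (Persistent patterns at all tolerances).** *For every $\gamma>1$, every real $n\times m$ matrix has at most $32\,mK^n$ γ-persistent patterns.*

The proof arranges the column sets into chains and charges each set to columns in a part containing at most half of it. This is a weighted version of the familiar smaller-half argument.

### 4.3 Tightness

**Theorem 3 (Matrices with many persistent patterns).** *Let $n\ge1$ and $\gamma>1$.*

*(a) For every $m\ge2nK$, some $n\times m$ matrix has at least $mK^n/(24n^2)$ γ-persistent patterns.*

*(b) For every sufficiently large $m$, depending on $n$ and γ, some $n\times m$ matrix has at least $mK^n/(32\min\{n,K\})$ γ-persistent patterns.*

For large $m$, the maximum is thus $\Theta(mK^n)$ if γ is fixed and $n$ varies. It is also $\Theta(mK^n)$ if $n$ is fixed and γ varies.

For comparison, the full output of the exhaustive search has worst-case size $\Theta(m^{n+1})$ for fixed $n$. The lower bound is Theorem 3(a) with $K=\lfloor m/(2n)\rfloor$ and $\gamma=K/(K-1)$. For the upper bound, a pattern with $I\neq\emptyset$ is determined by $I$, its birth and its row minima. One row and two columns give the birth and one minimum, and each other row has at most $m+1$ possibilities.

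## 5 Complexity Analysis

**Theorem 4 (Induction of all persistent patterns).** *All γ-persistent patterns can be listed without repetition, using $O(n^2m^3K^{n-1})$ arithmetic operations and polynomial space.*

The running time is not merely a consequence of the size of the output. The Strong Exponential Time Hypothesis (SETH) [11] states that there is no $\lambda<1$ such that, for every clause width ω, satisfiability of ω-CNF formulas in ν variables can be decided in time $2^{\lambda\nu}\,\mathrm{poly}(\nu)$.

**Theorem 5 (Existence of a persistent pattern).** *Fix a rational $\gamma>1$ and consider the following problems on rational inputs.*

*(A) Given $\mathcal M$ and δ, is some pattern γ-persistent at δ?*

*(B) Given $\mathcal M$, is there a γ-persistent pattern that is neither constant nor the whole matrix?*

*Both problems are NP-complete. Under SETH, neither can be solved in time $(K-\eta)^n\,\mathrm{poly}(n,m)$ for any $0<\eta<1$. This holds even when the entries come from a finite set depending only on γ.*

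In particular, the common prime implicants of $\mathrm f_\delta$ and $\mathrm f_{\gamma\delta}$ cannot be listed in output-polynomial time unless P = NP, although those of each function separately can [3].

## 6 Conclusions

For a fixed number of rows, requiring persistence reduces the worst-case output of the exhaustive search from order $m^{n+1}$ to order $m$. The dependence on the number of rows is exponential with base $\lceil\gamma/(\gamma-1)\rceil$, which changes exactly at $\gamma=2,\,3/2,\,4/3,\dots$ Under SETH, this is also the best base for the running time.

When $n$ and $K$ both grow, Theorems 2 and 3 differ by a factor of order $\min\{n,K\}$, and this gap remains open. The results concern the worst case. Whether persistence selects biologically meaningful patterns is a question for experiments.

## Appendix

### Auxiliary Lemmas

**Lemma 1 (Absorption).** *If $b(I,J\cup J')<e(I,J)$, then $J'\subseteq J$.*

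*Proof.* A column of $J'\setminus J$ would give an extension of $(I,J)$ with birth below $e(I,J)$. ∎

For $t=1,\dots,k$, define the window
$$U_t=\Big[-\frac tk,\ \frac{k+1-t}{k}\Big].$$
Each window contains $0$ and has length $1+1/k\le\gamma$.

**Lemma 2 (Covering).** *Let $p\in J$ and $b(I,J)\le\beta$. For each $i\in I$ there is $t_i$ such that $v_{i,c}-v_{i,p}\in\beta U_{t_i}$ for all $c\in J$.*

*Proof.* The case $\beta=0$ is trivial. Otherwise let $x=(v_{i,p}-\min_{c\in J}v_{i,c})/\beta$, which lies in $[0,1]$. Choose $t_i$ with $(t_i-1)/k\le x\le t_i/k$. The numbers $(v_{i,c}-v_{i,p})/\beta$ lie in $[-x,1-x]\subseteq U_{t_i}$. ∎

The *cross matrix* has as its columns the $2nk+1$ vectors of $\{-k,\dots,k\}^n$ with at most one non-zero entry.

**Lemma 3 (Cross matrix).** *For each integer $0\le s\le k-1$, the cross matrix has at least $(s+2)^n$ biclusters that contain the zero column and have birth at most $s$ and death at least $s+1$. Of these, at least $(s+2)^n-1$ have a non-empty row set and birth exactly $s$.*

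*Proof.* Choose $I\subseteq R$ and $l\in\{0,\dots,s\}^I$, which can be done in $(s+2)^n$ ways. Let $J$ consist of the columns with $v_{i,c}\in[-l_i,s-l_i]$ for all $i\in I$. Both ends of each interval are attained on $J$. Hence the biclusters are distinct, and the birth is $s$ when $I\ne\emptyset$.

A new column lies outside one of the intervals, so it raises the birth to at least $s+1$. A new row has range $2k\ge s+1$ on $J$. ∎

### Proof of the Theorem for a Given Tolerance

**Proof of Theorem 1.** (a) Let $(I,J)$ be γ-persistent at δ, with $p\in J$. Take $(t_i)_{i\in I}$ from Lemma 2 with $\beta=\delta$, and put
$$J'=\{c\in C: v_{i,c}-v_{i,p}\in\delta U_{t_i}\text{ for all }i\in I\}.$$
Then $J\subseteq J'$ and $b(I,J')\le\gamma\delta$, so $J=J'$ by Lemma 1. There are $\sum_I k^{|I|}=K^n$ choices of $I$ and $(t_i)$.

For equality, use Lemma 3 with $s=k-1$. By (1), the interval $[k-1,k)$ contains $[\delta_0,\gamma\delta_0]$ for some $\delta_0>0$. Multiply the cross matrix by $\delta/\delta_0$.

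(b) Fix $I\ne\emptyset$ and $r\in I$. Let $\mathcal F$ be the family of sets $J$ such that $(I,J)$ is γ-persistent at δ. By Lemma 1, no member of $\mathcal F$ contains another.

Fix a column $p$ and indices $t_i$ for $i\in I\setminus\{r\}$. Let $T$ be the set of columns with $v_{i,c}-v_{i,p}\in\delta U_{t_i}$ for all these $i$. Let $J_1,\dots,J_u$ be the members of $\mathcal F$ that contain $p$ and lie in $T$. Write $l_j$ and $h_j$ for the least and greatest entries of row $r$ on $J_j$. Lemma 1 gives
$$J_j=\{c\in T: l_j\le v_{r,c}\le h_j\}.$$
None of the intervals $[l_j,h_j]$ can therefore contain another. After renumbering,
$$l_1<\dots<l_u\le v_{r,p}\le h_1<\dots<h_u .$$
Row $r$ takes the $u$ distinct values $l_j,\dots,l_u,h_2,\dots,h_j$ on $J_j$. So $|J_j|\ge u$, and $\sum_j1/|J_j|\le1$.

By Lemma 2, each member of $\mathcal F$ containing $p$ lies in one of the $k^{|I|-1}$ sets $T$. Hence
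$$|\mathcal F|=\sum_{p\in C}\ \sum_{J\in\mathcal F,\ J\ni p}\frac1{|J|}\le mk^{|I|-1}.$$
Sum over non-empty $I$, and add one for $(\emptyset,C)$. ∎

### Proof of the Theorem for Exhaustive Search

**Proof of Theorem 2.** Fix a row set $I$ of size $d\ge1$. It suffices to show that at most $32\,mk^d$ persistent patterns have this row set. The total is then at most $1+32m(K^n-1)\le 32\,mK^n$.

Regard the columns as vectors $v_c\in\mathbb R^I$, with the pseudometric $\rho(c,c')=\|v_c-v_{c'}\|_\infty$. Write $b(J)=b(I,J)$, which is the ρ-diameter of $J$. Persistent sets of birth $0$ are classes of the relation $\rho=0$, so there are at most $m$ of them. Let $\mathcal F$ be the family of sets $J$ such that $(I,J)$ is γ-persistent and $b(J)>0$.

*Step 1: chains.* A *frame* is a box $Q\subseteq\mathbb R^I$ whose sides are closed intervals that contain $0$ and have length at most γ. Say that $J\in\mathcal F$ *fits* $(p,Q)$ if $p\in J$ and $v_c-v_p\in b(J)Q$ for all $c\in J$.

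Let distinct sets $J,J'$ fit $(p,Q)$, with $b(J)\le b(J')$. Since $b(J)Q\subseteq b(J')Q$,
$$b(J\cup J')\le\gamma b(J')<e(I,J').$$
Lemma 1 gives $J\subsetneq J'$, and so $b(J')\ge e(I,J)>\gamma b(J)$.

Thus any collection of sets that fit the same $(p,Q)$ is a chain $J_1\subsetneq J_2\subsetneq\cdots$. Since $\gamma^k\ge2$, it satisfies
$$b(J_{j+k})>2\,b(J_j). \tag{2}$$

*Step 2: poles and weights.* The $k^d$ boxes $\prod_{i\in I}U_{t_i}$ are the *standard* frames. By Lemma 2, for each $J\in\mathcal F$ and $p\in J$, the set $J$ fits $(p,Q)$ for some standard $Q$.

Fix a row $r\in I$. A *special* frame is obtained from a standard one by replacing its side in row $r$ with $[0,1]$, $[-1,0]$ or $[-\frac12,\frac12]$. There are $3k^{d-1}$ special frames.

Each $J\in\mathcal F$ has two columns $a,a'$ with $\rho(a,a')\ge b(J)/2$, at each of which it fits a special frame:

- If row $r$ has range above $b(J)/2$ on $J$, take columns attaining its minimum and maximum, with the sides $[0,1]$ and $[-1,0]$.
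- Otherwise take any two columns at distance $b(J)$, with the side $[-\frac12,\frac12]$.

The open balls of radius $b(J)/4$ around $a$ and $a'$ are disjoint, so one of them contains at most half of $J$. Choose such a ball and call its centre the *pole* $a_J$. Then
$$\big|\{c\in J:\rho(c,a_J)<b(J)/4\}\big|\le|J|/2. \tag{3}$$
For $c\in J$ define
$$w_J(c)=\max\Big\{0,\ 1-\frac{8\rho(c,a_J)}{b(J)}\Big\},\qquad W_J=\sum_{c\in J}w_J(c).$$
By (3), $W_J\le|J|/2$. Call $J$ *light* if $W_J<k$, and *heavy* otherwise.

*Step 3: light sets.* Fix a column $a$ and a special frame $Q$. Consider the chain of light sets that have pole $a$ and fit $(a,Q)$, and suppose it has at least $6k$ members.

Then $|J_{2k}|\ge2k$, and (2) gives $b(J_{6k})>16\,b(J_{2k})$. Every $c\in J_{2k}$ has $\rho(c,a)\le b(J_{2k})$, so $w_{J_{6k}}(c)>1/2$. Hence $W_{J_{6k}}>k$, a contradiction. The number of light sets is therefore at most
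$$m\cdot3k^{d-1}\cdot6k=18\,mk^d .$$

*Step 4: heavy sets.* The number of heavy sets equals
$$\sum_{p\in C}\ \sum_{J\ni p,\ J\text{ heavy}}\frac{w_J(p)}{W_J}. \tag{4}$$
Fix $p$ and a standard frame $Q$. Consider the chain of heavy sets that fit $(p,Q)$ and have $w_J(p)>0$. Split it into $3k$ subchains according to position modulo $3k$.

Let $H_0\subsetneq H_1\subsetneq\cdots$ be one subchain, and write $b_j,a_j,w_j,W_j$ for the quantities associated with $H_j$. By (2), $b_j>8b_{j-1}$.

Since $w_j(p)>0$, we have $\rho(p,a_j)<b_j/8$. Every $c\in H_{j-1}$ then satisfies
$$\rho(c,a_j)\le b_{j-1}+\rho(p,a_j)<b_j/4 .$$
So (3) gives $|H_j|\ge2|H_{j-1}|$. As $|H_0|\ge2W_0\ge2k$, it follows that $|H_u|\ge2^{u+1}k$ for every $u$.

For $u<j$ and $c\in H_u$, the triangle inequality gives $w_j(p)\le w_j(c)+8b_u/b_j$. Average over $c\in H_u$ and divide by $W_j\ge k$:
$$\frac{w_j(p)}{W_j}\le\frac1{|H_u|}+\frac{8^{1+u-j}}{k}\le\frac{2^{-u-1}+8^{1+u-j}}{k}.$$
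For $j\ge2$ take $u=\lfloor j/2\rfloor-1$. For $j=0,1$ use the trivial bound $1/k$. Then
$$\sum_j\frac{w_j(p)}{W_j}\le\frac1k\Big(2+\sum_{j\ge2}2^{-\lfloor j/2\rfloor}+\sum_{j\ge2}8^{-\lceil j/2\rceil}\Big)\le\frac1k\Big(2+2+\frac27\Big)<\frac{13}{3k}.$$
Each pair $(p,Q)$ thus contributes at most $13$ to (4), so there are at most $13\,mk^d$ heavy sets.

Altogether, at most $m+18mk^d+13mk^d\le32\,mk^d$ persistent patterns have row set $I$. ∎

### Proof of the Theorem for Tightness

**Proof of Theorem 3.** Both parts use a copying step. Suppose a matrix with $m_0\le m$ columns has $N$ persistent patterns with non-empty row sets. Place $\lfloor m/m_0\rfloor$ copies side by side, adding a different multiple of a large constant to all entries of each copy. Fill the remaining columns with values far from all these entries. Each pattern of each copy stays persistent, so the new matrix has at least $\lfloor m/m_0\rfloor N\ge mN/(2m_0)$ persistent patterns.

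(a) By (1), the patterns of Lemma 3 are γ-persistent. Those with non-empty row sets have different births for different $s$. Their number is at least
$$\sum_{j=2}^K(j^n-1)\ge\frac13\sum_{j=1}^Kj^n\ge\frac{K^{n+1}}{3(n+1)}\ge\frac{K^{n+1}}{6n}.$$
The cross matrix has at most $2nK$ columns, so copying gives at least $mK^n/(24n^2)$ patterns.

(b) Put $\mu=\min\{n,K\}$. Diameters are taken in the maximum norm.

*Step 1: one row set.* For each $1\le d\le n$, we construct a finite set $P\subseteq\mathbb R^d$ and a family $\mathcal G$ of at least $|P|\,k^d/(8\mu)$ subsets of $P$. Each $G\in\mathcal G$ will have at least two points and satisfy
$$\operatorname{diam}(G\cup\{x\})>\gamma\operatorname{diam}G\qquad\text{for all }x\in P\setminus G. \tag{5}$$

If $k=1$, take two points and $\mathcal G=\{P\}$. If $k\ge2$, let $s=k-\lfloor(k-1)/(2d)\rfloor$. Then $s\ge2$, and
$$s^{d-1}\ge k^{d-1}\Big(1-\frac1{2d}\Big)^{d-1}\ge\frac{k^{d-1}}2,\qquad k-s+1=\Big\lceil\frac k{2d}\Big\rceil\ge\frac k{2\mu}.$$
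For a large integer $L$ put
$$P=\{x\in\{1,\dots,sL\}^d: x_1\equiv\dots\equiv x_d \pmod s\},\qquad |P|=sL^d.$$

For $s\le z\le k$, consider the cubes in $\{1,\dots,sL\}^d$ with $z$ consecutive integers on each side. For large $L$ there are at least $(sL)^d/2$ of them for each $z$. Let $\mathcal G$ consist of their intersections with $P$.

Each side of such a cube contains every residue modulo $s$, so the intersection $G$ takes all $z$ values in each coordinate. Hence $G$ determines the cube and has diameter $z-1\ge1$. Any further point of $P$ raises the diameter to at least $z$, and $z>\gamma(z-1)$ by (1). This proves (5). Moreover,
$$\frac{|\mathcal G|}{|P|}\ge\frac{(k-s+1)\,s^{d-1}}2\ge\frac{k^d}{8\mu}.$$

The inequalities (5) are strict. After a small perturbation, we may therefore assume that any two points of $P$ differ in every coordinate.

*Step 2: all row sets.* List the non-empty subsets of $R$ as $I_1,\dots,I_T$ in order of non-decreasing size. Take $P_u\subseteq\mathbb R^{I_u}$ and $\mathcal G_u$ from Step 1, and number the points $x$ of each $P_u$ by distinct integers $\iota(x)$.

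The columns of the matrix are the tuples $(x^1,\dots,x^T)\in\prod_uP_u$, so $m_0=\prod_u|P_u|$. For a large number σ, the entry in row $i$ is
$$\sum_{u:\ i\in I_u}\sigma^u x^u_i+\sum_{u:\ i\notin I_u}\sigma^{T+u}\iota(x^u).$$
The difference of two columns in row $i$ is a polynomial in σ. Each component $u$ contributes its own power of σ, with a non-zero coefficient exactly when the two columns differ in that component.

Choose $u$ and $G\in\mathcal G_u$, and fix all components other than $u$. Let $J$ consist of the columns with these fixed components and with $x^u\in G$. Then $b(I_u,J)=\sigma^u\operatorname{diam}G$. The extensions are of three kinds.

- A new row contains a difference of degree $T+u>u$.
- A new column that agrees with the fixed components raises the birth by a factor above γ, by (5).
- Any other new column differs from the columns of $J$ in a component $u'\ne u$. If $I_u\not\subseteq I_{u'}$, a row of $I_u\setminus I_{u'}$ contains a difference of degree at least $T+u'>u$. Otherwise $u'>u$, and every row of $I_u$ contains a difference of degree at least $u'$.

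Only finitely many polynomials occur, so all these patterns are γ-persistent when σ is large enough. Their number is
$$\sum_u\frac{m_0|\mathcal G_u|}{|P_u|}\ge\frac{m_0(K^n-1)}{8\mu}\ge\frac{m_0K^n}{16\mu}.$$
Copying proves the claim for all $m\ge m_0$. ∎

### Proofs of the Theorems for Complexity Analysis

**Proof of Theorem 4.** Test $(\emptyset,C)$ separately. Then run through the following choices:

- a row $r$;
- columns $p,p'$, possibly equal, with $\beta=v_{r,p'}-v_{r,p}\ge0$;
- for every other row $i$, either its omission or an index $t_i\in\{1,\dots,k\}$.

There are at most $nm^2K^{n-1}$ choices. Let $I$ consist of $r$ and the rows not omitted, and put
$$J=\{c: v_{r,p}\le v_{r,c}\le v_{r,p'}\ \text{ and }\ v_{i,c}-v_{i,p}\in\beta U_{t_i}\text{ for all }i\in I\setminus\{r\}\}.$$
The set $J$, its row minima and maxima, and hence the birth and death of $(I,J)$, can be computed in $O(nm)$ operations.

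Every persistent pattern with a non-empty row set has a canonical choice. Let $r$ be its first row whose range equals the birth. Let $p,p'$ be its first columns attaining the minimum and maximum in row $r$, and let each $t_i$ be the least index allowed by Lemma 2. The resulting candidate contains the pattern and has birth at most $\gamma\beta$, so it equals the pattern by Lemma 1.

Output a candidate when it is persistent and the current choice is its canonical one. This test also takes $O(nm)$ operations, and no earlier output needs to be stored. ∎

**Proof of Theorem 5.** Both problems are in NP, since birth and death can be computed in polynomial time. Hardness is proved by a reduction from an ω-CNF formula φ with ν variables. The variables are grouped into blocks, as is usual in SETH lower bounds [12].

*Encoding.* Fix $g\ge2$. Let $X\subseteq\{0,\dots,k\}^g$ be a largest set of vectors with the same coordinate sum. Then $|X|\ge\max\{2,\,K^g/(kg+1)\}$. For distinct $x,t\in X$, some coordinate satisfies $x_i>t_i$.

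Put $h=\lfloor\log_2|X|\rfloor$. Divide the variables into $\lceil\nu/h\rceil$ blocks of size at most $h$. Represent the assignments of each block by distinct vectors of $X$, called *codewords*.

Set $\delta=k/\gamma$. By (1),
$$k-1<\delta<k=\gamma\delta .$$

*The matrix.* Each block $B$ has $g$ *main* rows and one row $z_B$. There is one further row $z_0$. The columns are as follows, with all unspecified entries equal to $0$.

1. *Ruler columns.* For each main row, there is one column for each entry $-t$ with $t\in\{0,\dots,k\}$, and one for each entry $\delta-t$ with $t\in\{0,\dots,k-1\}$, placed in that row. These include the zero column $o$, which is taken once.
2. *Forcing columns.* For each block $B$, there is a column with entry $k$ in row $z_B$.
3. *Witness columns.* For each block $B$ and each of its codewords $x$, there is a column with $-x$ on the main rows of $B$ and $-k$ in row $z_B$.
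4. *Clause columns.* For each clause, and each assignment of the blocks it meets that falsifies it, there is a column with the negated codewords on the main rows of those blocks and $k$ in row $z_0$.

All entries lie in $[-k,k]$. Call this matrix $\mathcal M$.

*Problem (A).* We show that $\mathcal M$ has a bicluster with birth at most δ and death above $k$ if and only if φ is satisfiable.

⇒ Let $(I,J)$ be such a bicluster, so that no extension has birth at most $k$. Adding $o$ gives birth at most $k$, hence $o\in J$. On the rows of $I$, all entries of $J$ therefore have absolute value at most $\delta<k$.

Row $z_0$ has range at most $k$, so $z_0\in I$. It follows that $J$ contains no clause column.

Suppose $z_B\in I$. Then row $z_B$ vanishes on $J$, and the forcing column of $B$ gives an extension of birth $k$, which is impossible. So $z_B\notin I$, and its range on $J$ exceeds $k$. Thus $J$ contains a witness column of $B$.

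Choose one witness column in $J$ for each block. Their codewords define an assignment. Suppose it falsifies a clause, and consider the corresponding clause column. In each row other than $z_0$, its entry already occurs on $J$, either in a chosen witness column or in $o$. Adding this column gives birth $k$, which is impossible. Hence φ is satisfied.

⇐ Let $t$ be the concatenation of the codewords of a satisfying assignment. Let $I$ consist of $z_0$ and the main rows $i$ with $t_i<k$. Let $J$ consist of the columns that vanish in row $z_0$ and satisfy
$$v_{i,c}\in[-t_i,\ \delta-t_i]\qquad\text{for all main rows }i\in I.$$
Then $b(I,J)\le\delta$. Each of these intervals contains $0$, and ruler columns in $J$ attain both its ends. An entry of row $i$ outside the interval is at distance at least $1$ from it. Adding a column with such an entry gives birth at least $\delta+1>k$.

Every column outside $J$ has such an entry. This is immediate except for clause columns. The assignment of a clause column differs from the satisfying one on some block. Its codeword $x$ there has $x_i>t_i$ for some $i$, and then $i\in I$ and $-x_i<-t_i$.

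A main row outside $I$ has all its ruler columns in $J$, so its range is $k+\delta$. Each row $z_B$ has range $2k$, because $J$ contains the forcing column of $B$ and the witness column of the chosen codeword. Hence $e(I,J)>k$.

*Problem (B).* The matrix is enlarged so as to remove non-trivial persistent patterns of every birth other than δ.

Each positive in-row difference of $\mathcal M$ is an integer or δ plus an integer. It therefore lies in $[\delta-k+1,\,2k]$ and outside $(\delta,k)$. Put $\theta_j=\delta\gamma^j$, so that $\theta_0=\delta$ and $\theta_1=k$. Choose $L$, depending only on γ, with $\theta_{-L}\le\delta-k+1$ and $\theta_L\ge2k$. Form $\mathcal M^*$ in two steps.

- For $j=2,\dots,L$, add a row $y_j$ and a column $c_j$ that are zero except for their common entry $\theta_j$.
- Give all columns distinct binary labels of logarithmic length. For each $j=-L,\dots,0$ and each bit position, add a *label row* whose entries are $\theta_j$ times that bit.

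We show that $\mathcal M^*$ is a positive instance of (B) if and only if φ is satisfiable.

⇒ Let $(I,J)$ be γ-persistent in $\mathcal M^*$, with birth $b>0$, and different from the whole matrix. Then $|J|\ge2$, $b\ge\theta_{-L}$ and $b\notin(\theta_0,\theta_1)$. Also $b<\theta_L$, since an extension exists and no birth exceeds $\theta_L$.

Suppose $b\ne\delta$. Then $\theta_{j-1}\le b<\theta_j$ for some $j\ne1$ with $-L<j\le L$, and so $b<\theta_j\le\gamma b$. We find a row whose range on $J$ is exactly $\theta_j$.

- If $j\le0$, two columns of $J$ differ in some bit, so a label row has this range.
- If $j\ge2$, then $b\ge k$. On the rows of $I$, every entry of $J$ has absolute value at most $b$. For the rows $y_l$ this holds because $|J|\ge2$ forces a zero entry, and for the other rows it is immediate. Therefore $b(I,J\cup\{c_j\})\le\theta_j\le\gamma b$, and $c_j\in J$ by Lemma 1. Row $y_j$ then has range $\theta_j$.

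This row is not in $I$, and adding it gives birth $\theta_j\le\gamma b$, a contradiction. Thus $b=\delta$ and the death exceeds $k$.

Every row $y_l\in I$ now vanishes on $J$ and on all original columns, and label rows have range at most δ. So the new rows never raise the birth above $k$ when an original column is added. The new columns vanish on the original rows. The argument for (A) therefore applies unchanged, and φ is satisfiable.

⇐ Take the pattern constructed for (A), and add all new rows to $I$. Since $|J|\ge2$, the label rows make its birth exactly δ. The old extensions still have birth above $k$, and adding $c_j$ gives birth at least $\theta_j>k$. The pattern is γ-persistent and non-constant, and it omits the rows $z_B$.

*Size.* For fixed γ, $g$ and ω, both matrices are constructed in polynomial time, and their entries come from a finite set depending only on γ. They have $\mathrm{poly}(\nu)$ columns and
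$$n=\frac{g+1}{h}\,\nu+O(\log\nu)$$
rows. Taking $g=2$ and $\omega=3$ proves NP-hardness.

Finally, suppose either problem can be solved in time $(K-\eta)^n\,\mathrm{poly}(n,m)$. Since $h/g\to\log_2K$ as $g\to\infty$, we can fix $g$, independently of ω, such that
$$\lambda=\frac{(g+1)\log_2(K-\eta)}{h}<1 .$$
Then ω-CNF satisfiability can be decided in time $2^{\lambda\nu}\,\mathrm{poly}(\nu)$ for every ω, contrary to SETH. ∎
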